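# On the Number of Preemptions Needed to Meet Deadlines on Unrelated Parallel Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

It is shown that if $n$ jobs with release dates and deadlines can be scheduled preemptively on $m$ unrelated processors, then on processors faster by a factor $1+\varepsilon$, $0<\varepsilon\le1$, they can be scheduled with $O(n)$ preemptions in all. The constant depends on $\varepsilon$ alone. A second bound, $O(n\varepsilon^{-1}\log(2+\varepsilon m))$, is also obtained. For $\varepsilon\le 1/8$, $m\ge2$ and $n\ge 2m$, there are instances which require $\Omega(n\min\{m,1/\varepsilon\})$ preemptions, and at the original speed the worst case is $\Theta(mn)$. The trade-off between speed and preemptions is thus determined to within a logarithmic factor. When the finite processing times of each job lie within a bounded ratio and are known at its release, a linear bound can also be attained on line.

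## 1. Introduction

The question studied in this paper is how many preemptions are needed to meet given deadlines on unrelated parallel processors. Lawler and Labetoulle [9] deduced from a linear programming formulation that $O(m^2n)$ preemptions suffice to minimize maximum lateness, or any other monotone function of the completion times. Their lower bound was of order $n$. We shall see that the worst case is $\Theta(mn)$. Our main result is that the dependence on $m$ disappears when the processors are made slightly faster.

There are processors $i=1,\dots,m$, available at all times, and jobs $j=1,\dots,n$. Job $j$ may be processed only in its *window* $[r_j,d_j]$, where $r_j\ge0$. At each moment the processors and jobs in use form a matching. The data include processing times $p_{ij}\in(0,\infty]$, where $\infty$ forbids the pair. If processor $i$ spends time $t_{ij}$ on job $j$, the *work* received by the job is $\sum_i t_{ij}/p_{ij}$. A schedule is *feasible* if every job receives work 1, and *partial* if every job receives at most 1. At *speed* $s$, each $p_{ij}$ is replaced by $p_{ij}/s$.

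A schedule consists of finitely many *periods*, in each of which one processor works on one job. There are no more preemptions than periods, so for upper bounds we count periods.

Suppose there is a feasible schedule at speed 1, and let $0<\varepsilon\le1$. We shall prove that at speed $1+\varepsilon$ there is a feasible schedule with

$$O\big(n\,\varepsilon^{-4}\log^2(2/\varepsilon)\big) \tag{1.1}$$

preemptions, and one with

$$O\big(n\,\varepsilon^{-1}\log(2+\varepsilon m)\big) \tag{1.2}$$

preemptions. All implied constants are absolute. In each case it suffices to find a partial schedule, at speed 1, which gives every job work at least $1-\varepsilon/2$.

These results may be contrasted with those for a single common window. There $m-1$ preemptions suffice on identical processors [11], $2(m-1)$ on uniform processors [5], and $O(m^2)$ on unrelated processors [9]. Even with a common window, avoiding all preemptions on unrelated processors may require speed arbitrarily close to 4 [3].

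The comparison with faster processors follows Kalyanasundaram and Pruhs [7]. Marchetti-Spaccamela et al. [10] use a large constant speed to assign recurring tasks permanently to unrelated processors. After such an assignment, the earliest-deadline rule makes at most one preemption per job released. At speeds near 1, however, jobs must migrate. Blue, Im and Lindermayr [2] obtain on line, given accurate predictions, a constant average number of preemptions per job for total completion time, at the price of a constant factor in that objective. We know of no earlier bound linear in $n$ and independent of $m$ for arbitrary windows on unrelated processors at speeds near 1.

Section 2 contains the elementary results, namely the exact bound and the lower bound. Sections 3 and 4 prove (1.2) by a second-order extremal argument. Section 5 shows how to follow an arbitrary schedule on line with few preemptions, and Section 6 deduces (1.1). Section 7 applies the bounds to general objective functions and precedence constraints.

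## 2. Linear Programming Bound at the Original Speed

Let $c_{ij}\ge0$ be given, and call $\sum c_{ij}t_{ij}$ the *cost* of a schedule. Its *breakpoints* are the distinct times at which a window or a period begins or ends.

**Lemma 1.** *Let $\Psi$ be a continuous concave function of the lengths of the periods of a partial schedule. The periods can be retimed so that there are at most $3n+1$ breakpoints, the cost and the work of every job are unchanged, and $\Psi$ does not increase.*

*Proof.* Let the breakpoints be $t_1<\dots<t_q$. Hold fixed those which are release dates or deadlines. Treat the others as variables, subject to $t_1\le\dots\le t_q$ and to the $n+1$ linear equations which preserve work and cost. This defines a polytope, every point of which gives a partial schedule, and $\Psi$ attains its minimum at a vertex.

At a vertex the variables take at most $n+1$ distinct values other than the fixed times. Otherwise these values could be perturbed in two opposite directions. Q.E.D.

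After periods of length zero are discarded, each processor has at most $3n$ periods. Hence $3mn$ preemptions always suffice.

Now consider the following example. Let $m\ge2$, $n\ge\max\{2m,8\}$ and $0\le\varepsilon\le1/8$. Put

$$l=\min\{m-1,\lfloor 1/(8\varepsilon)\rfloor\},\qquad T=n-l,$$

where $1/0=\infty$. For $h=1,\dots,l$ there is a long job with window $[0,T]$ and processing time $T$ on processors $h$ and $h+1$. For $t=1,\dots,T$ there is a short job with window $[t-1,t]$. It has processing time 1 on processor 1 if $t$ is odd, and on processor $l+1$ if $t$ is even. All other pairs are forbidden. The instance is feasible at speed 1, since the long jobs can shift back and forth together.

Take any feasible schedule at speed $1+\varepsilon$. Call a unit slot *full* if for some positive time its short job and all the long jobs run simultaneously. A short job runs for at least half of its slot, and each long job is idle for at most $\varepsilon T$ in all. Therefore at most $2l\varepsilon T\le T/4$ slots are not full, and at least $T/2-1\ge n/8$ pairs of consecutive slots are both full.

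When all these jobs run, long job $h$ is on processor $h+1$ in an odd slot and on processor $h$ in an even slot. Each such pair of slots thus forces $l$ preemptions. We have proved the following.

**Theorem 2.** *Every feasible instance has a feasible schedule with at most $3mn$ preemptions. For $m\ge2$, $n\ge\max\{2m,8\}$ and $0\le\varepsilon\le1/8$, there is an instance, feasible at speed 1, which requires $\Omega(n\min\{m,1/\varepsilon\})$ preemptions at speed $1+\varepsilon$.*

For $\varepsilon=0$ the release dates in the example are unnecessary. The long jobs leave only one processor free, so the deadlines force each short job into its slot. Thus $\Theta(mn)$ is also the worst case for the maximum lateness problem of [9]. The example shows, too, that only the total number of preemptions can be kept small, since each long job is preempted $\Omega(n)$ times.

## 3. Sliding the Ends of Periods

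In Lemma 1, all ends of periods at the same breakpoint move together. If some periods are first shortened slightly, the resulting gaps allow many more motions, and we shall use these to make the lengths of the periods more unequal. We begin by selecting many periods whose ends can be moved on a locally common scale.

Consider a partial schedule with at most $4n$ breakpoints. For each period, let $D$ be the integral power of 2 for which its length lies in $[16D,32D)$. For either end of the period, let $z$ be a nearest multiple of $D$. The *zone* of that end is $(z-3D,z+3D)$, and its *enlarged zone* is $(z-4D,z+4D)$. The two enlarged zones of a period are disjoint.

A *selection* is a set of periods, each with one chosen end, such that

- the zones of the chosen ends are pairwise equal or disjoint, and
- the other end of each selected period lies in none of these zones.

Given a positive integer $B$, call a period *crowded* if each of its enlarged zones contains at least $B$ breakpoints.

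**Lemma 3.** *At most $12mn/B$ periods are crowded. Every set $E$ of uncrowded periods contains a selection of size at least $|E|/(144(1+\log_2B))$.*

*Proof.* Mark every $B$th breakpoint, so that there are at most $4n/B$ marks. Each mark lies in at most $2m$ periods. A crowded period containing no mark has a mark within $4.5D$ of each end. It therefore covers more than half of an interval between consecutive marks, and each such interval accounts for at most $m$ periods. This proves the first assertion.

The *count* of a zone is the number of breakpoints in its enlargement. For each period of $E$, choose the end with the smaller count. This count lies in $[1,B)$.

Suppose two chosen zones, with parameters $D$ and $D'\ge64D$, have a common point. Both enlarged zones of the shorter period lie within $40D$ of that point, and hence inside the enlargement of the larger zone. So the larger zone has at least twice the count of the smaller. Consequently the chosen zones through any point have at most $6(1+\log_2B)$ different parameters, and there are at most six zones for each parameter.

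A family of intervals which covers no point more than $q$ times splits into $q$ families of disjoint intervals. Some disjoint family of zones therefore accounts for at least $|E|/(36(1+\log_2B))$ periods.

Retain each zone of this family independently with probability $1/2$. Keep a period if its chosen zone is retained and its other end lies in no retained zone. Each period is kept with probability at least $1/4$, and the periods kept form a selection. Q.E.D.

Now take a selection of $N$ periods, and suppose that

$$\eta=120\,n/N\le 1/2 . \tag{3.1}$$

Shorten each selected period $e$ by $\eta D_e$ at its chosen end, and call the result $S_1$. Put $\beta=10^{-7}$.

The next lemma is proved by finding more directions of negative curvature than there are linear constraints. Arguments of this general kind are used in discrepancy theory; see [12].

**Lemma 4.** *Let $\Lambda$ be any linear function of the lengths of the periods. The periods of $S_1$ can be retimed, some possibly to length zero, without changing $\Lambda$, the cost, or the work of any job, so that the length of each selected period $e$ changes by $x_eD_e$, where $|x_e|\le4$ and*

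$$\sum_e x_e^2\ge\beta N .$$

*Proof.* In this proof "zone" means a zone of the selection. Allow every end of a period which lies in a zone to move within the closure of that zone, and hold all other ends fixed. Require that

- each period has nonnegative length and lies in its job's window,
- periods with a common processor or job have disjoint interiors, and
- the $n+2$ quantities in the statement are unchanged.

The set of these configurations is compact. Throughout it, $|x_e|\le4$ and the selected periods have positive length.

In any configuration, disregard the periods of length zero. Join the right end of each period by a *link* to the left end of the next period on the same processor. Join it by another link to the left end of the next period of the same job. Every end is on at most two links. The *gap* $g\ge0$ of a link is the time between its ends.

For each chosen end, with parameter $D$, and each link at that end, form the *penalty* $\eta D/g\in(0,\infty]$. Let

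$$H=-\sum_e x_e^2+\beta\,(\text{sum of the penalties}).$$

This function is lower semicontinuous. Indeed, a period of positive length at distance $g$ beyond a chosen end remains so, at nearly the same distance, in all nearby configurations. Hence $H$ has a minimum. In $S_1$ every penalty is at most 1, so the minimum is at most $2\beta N$.

Suppose that $\sum x_e^2<\beta N$ at a minimizing configuration. Then the penalties sum to at most $3N$. Call a chosen end *good* if $|x_e|\le1$ and each of its penalties is at most 30. At least $N-\beta N-N/10\ge4N/5$ chosen ends are good. We shall find a feasible line along which $H$ is strictly concave.

*Blocks.* Consider the ends which lie in zones, and the links joining ends in the same zone. They form paths and cycles. Let $R=\lceil1/\eta\rceil$. We divide the good ends into blocks $b$, of sizes $k_b$, and define for each block a function $\phi_b$ on the ends, zero where not specified.

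If a component has at least one but fewer than $3R$ good ends, they form one block, and $\phi_b=1$ on the whole component.

If it has at least $3R$ good ends, orient it and divide them into consecutive blocks with $3R\le k_b<6R$. On the $h$th good end of block $b$, put

$$\phi_b=\min\{h,\;R,\;k_b-h\}/R .$$

Every end of the component which is not good takes the value of the preceding good end, or zero if there is none.

The functions $\phi_b$ have disjoint supports and values in $[0,1]$. Each equals 1 on at least $k_b/3$ good ends. Within a zone, $\phi_b$ changes only across links entering good ends of $b$, and there by at most $1/R\le\eta$.

Let $W_b$ be the sum of the penalties, each counted once for every end of its link in the support of $\phi_b$. Then $\sum W_b\le6N$. Discard the blocks with $W_b>30k_b$, which contain at most $N/5$ good ends. Since $k_b<12/\eta$, at least $\eta N/20=6n$ blocks remain.

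*Directions.* Let $\rho(t)$ be the distance from $t$ to the complement of the union of the zones. It has Lipschitz constant 1. In a zone with parameter $D$ it is at most $3D$, and at a good end it is at least $D$.

For real numbers $\alpha_b$, indexed by the remaining blocks, put $\phi=\sum\alpha_b\phi_b$. Give the end $v$, located at time $t_v$, the velocity

$$f_v=\rho(t_v)\,\phi(v).$$

Require that this motion preserve the $n+2$ quantities, and that it fix the first and last end of each job. These are at most $3n+2<6n$ homogeneous linear equations, so they have a solution $\alpha\ne0$.

Links at good ends have positive gaps. Hence the two ends of any link with gap zero have equal velocities, and the motion is feasible for a short time in both directions.

*Curvature.* Half of the second derivative of $H$ along the motion is

$$-\sum_{v\text{ chosen}}\Big(\frac{f_v}{D}\Big)^2+\beta\sum_{\text{penalties}}\frac{\eta D}{g}\Big(\frac{f_v-f_{v'}}{g}\Big)^2, \tag{3.2}$$

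where $v,v'$ are the ends of the link concerned. The first sum is at least $\sum\alpha_b^2k_b/3$.

If $v$ and $v'$ lie in the same zone, then

$$\Big(\frac{f_v-f_{v'}}{g}\Big)^2\le2\phi(v)^2+2\phi(v')^2+18\Big(\frac Dg\Big)^2\big(\phi(v)-\phi(v')\big)^2 .$$

If they do not, then $\rho(t_v),\rho(t_{v'})\le g$, and the inequality holds without its last term.

The first two terms contribute at most $2\sum\alpha_b^2W_b\le60\sum\alpha_b^2k_b$ to the second sum in (3.2). The last term arises only on links entering good ends. Such a link carries at most two penalties, each at most 30, and has $D/g\le30/\eta$. It therefore contributes at most $2\cdot30\cdot18\cdot900\,\alpha_b^2=972000\,\alpha_b^2$.

Thus (3.2) is at most

$$\sum_b\alpha_b^2k_b\,(-1/3+10^6\beta)<0,$$

which contradicts minimality. Q.E.D.

## 4. Halving the Number of Preemptions

We now apply Lemma 4 repeatedly. Each application lowers a concave function of the lengths, until many periods are so short that they can be discarded.

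**Lemma 5.** *There is an absolute constant $K$ with the following property. If a partial schedule has $P=Ln\le3mn$ periods, then there is a partial schedule of no greater cost, with at most $P/2$ periods, in which each job has lost at most $K\theta$ of work, where*

$$\theta=\frac{\log_2(8m/L)}{L}.$$

*Proof.* We write $a_1,a_2,\dots$ for positive absolute constants. We may assume that $\theta$ is below a suitable absolute constant, since otherwise the empty schedule will do.

Let $P_j$ be the initial number of periods of job $j$. No period will ever be added. The *size* $u_e$ of a period $e$ of job $j$ is $P_j$ times the work done in it. The sizes sum to at most $P$, so by the Cauchy–Schwarz inequality

$$\Psi=\sum_e\sqrt{u_e}\le P .$$

Put $B=\lceil96m/L\rceil$. Call a job *spent* once it has lost at least $8a_4\theta$, where $a_4$ is determined below.

We proceed in rounds. Each round begins with an application of Lemma 1 to $\Psi$. A period is then *eligible* if it is not crowded, its job is not spent, and $\theta<u_e\le8$. If at most $P/8$ periods are eligible, we stop.

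Otherwise divide the eligible periods into classes $U/2<u_e\le U$, for $U=8,4,2,1,\tfrac12,\dots$. Since $\sum U^{1/4}$ converges, some class has at least $a_1PU^{1/4}$ members, and for this class $U>\theta$. Lemma 3 gives a selection of $N$ of these periods with

$$\eta=120n/N\le a_2\theta U^{-1/4}\le a_2\theta^{3/4}\le1/2 . \tag{4.1}$$

Shorten the selected periods as in Section 3, and let $\bar u_e$ be the resulting sizes. Apply Lemma 4 with $\Lambda=\sum_e u_e/\sqrt{\bar u_e}$, and discard periods of length zero. This ends the round.

We have the identity

$$\sqrt u=\sqrt{\bar u}+\frac{u-\bar u}{2\sqrt{\bar u}}-\frac{(\sqrt u-\sqrt{\bar u})^2}{2\sqrt{\bar u}} .$$

The middle terms sum to zero, because $\Lambda$ is preserved. For a selected period, $\bar u_e\ge U/4$, and the relative change of length lies between $|x_e|/32$ and 1 in absolute value. Since $\sum x_e^2\ge\beta N$, the round lowers $\Psi$ by at least $a_3N\sqrt U$. This exceeds $a_3\sqrt\theta$, so there are only finitely many rounds.

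Work is lost only in the shortening, which reduces each selected size by at most $\eta U$. In one round a single job therefore loses at most $\eta U=O(\theta)$, and

$$\sum_jP_j\cdot(\text{work lost by } j)\le N\eta U .$$

By (4.1), the ratio of $N\eta U$ to the fall in $\Psi$ is at most $a_2\theta U^{1/4}/a_3\le a_4\theta$, where $a_4=2a_2/a_3$. Over all rounds, the weighted loss is thus at most $a_4\theta P$. It follows that the spent jobs have at most $P/8$ periods. A spent job loses nothing further, so every job loses $O(\theta)$ in all.

When we stop, discard the periods with $u_e\le\theta$. This costs each job at most $\theta$. Every remaining period is eligible, or is crowded, or has size above 8, or belongs to a spent job. Each of these four kinds has at most $P/8$ members. No step has increased the cost. Q.E.D.

Start with a feasible schedule having at most $3mn$ periods. Apply Lemma 5 for as long as $L$ exceeds

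$$L^*=(4K+8)\,\varepsilon^{-1}\log_2(2+\varepsilon m).$$

The value of $L$ is at least halved each time. Every application has $8m/L\le\varepsilon m$, so the total loss of any job is at most $2K\log_2(2+\varepsilon m)/L^*\le\varepsilon/2$. This gives (1.2).

**Theorem 6.** *Given a feasible schedule at speed 1 and $0<\varepsilon\le1$, there is a feasible schedule at speed $1+\varepsilon$, of no greater cost, with $O(n\varepsilon^{-1}\log(2+\varepsilon m))$ preemptions.*

In the range of Theorem 2, the worst case is now known to within a factor $O(\log(2+\varepsilon m))$. Theorem 6 is an existence statement, and we do not claim a polynomial algorithm for it.

## 5. The On-Line Problem

We turn to a different construction, whose bound does not involve $m$.

A *fractional schedule* is a piecewise constant nonnegative matrix $(x_{ij}(t))$ with row and column sums at most 1. Each column vanishes outside its job's window. Job $j$ receives work at rate $\sum_ix_{ij}(t)/p_{ij}$, and at most 1 in all. We wish to follow a given fractional schedule by an ordinary one, without knowledge of the future. The processing times of a job become known at its release.

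For a power of two $p$, the pairs $(i,j)$ with $j$ fixed and $p\le p_{ij}<2p$ form a *task* $q$ of job $j$, provided there are any. We write $p_q=p$. Suppose each job has at most $k$ tasks, where $k$ is given. Let $\delta\le1/256$ be a power of two. A *dyadic interval* has the form $[a2^h,(a+1)2^h)$ with integers $a\ge0$ and $h$.

Each task is present during a sequence of consecutive dyadic intervals, called its *cells*. Let $Z_q(t)$ be the work which our schedule has done on the pairs of $q$ by time $t$. Let $Y_q(t)$ be the corresponding work of the fractional schedule, counted only during cells of $q$. The *margin* of $q$ is

$$\sigma_q(t)=\delta/k+Z_q(t)-(1-100\delta)\,Y_q(t). \tag{5.1}$$

The cells are chosen as follows.

- A cell beginning at $t$ is the longest dyadic interval with left end $t$ and length at most $\delta\sigma_q(t)p_q$.
- The first cell begins at the first multiple of $\ell$ at or after $r_j$, where $\ell$ is the largest power of two not exceeding $\delta^2p_q/k$.
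- The task retires at the end of the first cell after which $Z_q\ge1$.

We let the construction work on a job even after it is finished, and discard the superfluous work afterwards.

Since $|\sigma_q'|\le1/p_q$, the margin stays within a factor $1\pm\delta$ of its initial value during each cell. In particular $\sigma_q\le2$ always.

The length of a cell is at least $\delta\sigma_qp_q/4$, with $\sigma_q$ taken at its left end. To see this, call a cell *cramped* if its length is at most $\delta\sigma_qp_q/2$. The first cell is not cramped. A cramped cell begins at an odd multiple of its length, and hence ends at an even multiple. So it is at least as long as its predecessor, and at least twice as long if the predecessor is also cramped. The claim follows by induction.

During a cell $I$ of $q$ beginning at $t$, each pair $(i,j)$ of $q$ is an *edge* of weight $v_{ij}=1/(\sigma_q(t)p_{ij})$. Thus

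$$\frac{\delta}{8|I|}\le v_{ij}\le\frac{\delta}{|I|}. \tag{5.2}$$

Let $F(t)$ be the maximum weight of a matching of the edges present at time $t$. Following the principle of Tassiulas and Ephremides [13], we shall run a matching of nearly this weight.

For a dyadic interval $I$, let $G_I$ consist of the weighted edges having a cell which contains $I$. Those whose cell equals $I$ are *new*. Let $h_I$ be the maximum number of disjoint new edges, and let $I^*$ be the dyadic interval of twice the length containing $I$.

We define a matching $A_I$ in $G_I$. It is empty if $G_I$ is empty, and equals $A_{I^*}$ if $h_I=0$. Otherwise:

1. Find a maximum weight matching $M$ in $G_I$.
2. Call an edge *light* if its cell is longer than $|I|/\delta$. Remove the light edges from $A_{I^*}\triangle M$, leaving paths and cycles. Let $X$ be the union of those which contain a new edge.
3. Let $E$ be the set of light edges of $A_{I^*}\triangle M$ which touch $X$. Put $A_I=(A_{I^*}\triangle X)\setminus E$.

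At time $t$ we run $A_I$, where $I$ is the shortest cell containing $t$. If there is no such cell, we run nothing. Only cells which have already begun are used, so the procedure is on line.

Cutting alternating paths at light edges is related to the matching composition of Bernstein et al. [1]. The greedy estimate in the next proof is that of Crouch and Stubbs [4].

**Lemma 7.** *At every time $t$,*

$$\sum_{I\ni t}h_I/|I|\le32F(t)/\delta, \tag{5.3}$$

*and the edges being run form a matching of weight at least $(1-64\delta)F(t)$.*

*Proof.* Scan the cells containing $t$ from shortest to longest. At each cell $I$, extend a matching maximally by new edges of $I$, say by $g_I$ of them. Maximality gives $h_I\le2\sum_{t\in J\subseteq I}g_J$. Hence $\sum h_I/|I|\le4\sum g_J/|J|$, and (5.3) follows from (5.2).

In step 3, an edge of $A_{I^*}\triangle M$ which touches $X$ without belonging to it lies in $E$. Therefore both $A_I$ and $M'=(M\triangle X)\setminus E$ are matchings. Every new edge of $M$ lies in $X$, so $M'$ is a matching in $G_{I^*}$.

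The set $X$ has at most $h_I$ components. Thus $|E|\le2h_I$, and each edge of $E$ weighs at most $\delta^2/|I|$. Writing $v(\cdot)$ for total weight, we have

$$v(A_I)+v(M')=v(A_{I^*})+v(M)-v(E).$$

So the shortfall of $A_I$ from the optimum in $G_I$ exceeds the shortfall of $A_{I^*}$ in $G_{I^*}$ by at most $2\delta^2h_I/|I|$. Sum over $I\ni t$ and apply (5.3). Q.E.D.

By the Birkhoff–von Neumann theorem, $\sum v_{ij}x_{ij}(t)\le F(t)$, the sum being over the edges present. Hence (5.1) and Lemma 7 give

$$\frac{d}{dt}\sum_q\ln\sigma_q\ \ge\ \Big(\frac{1-64\delta}{1+\delta}-\frac{1-100\delta}{1-\delta}\Big)F(t)\ \ge\ \delta F(t).$$

There are at most $nk$ margins. Each starts at $\delta/k$ and never exceeds 2. It follows that they stay above a positive constant, so cells cannot accumulate in finite time. It also follows that

$$\int F(t)\,dt\le nk\,\delta^{-1}\ln(2k/\delta). \tag{5.4}$$

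While $q$ is present we have $F(t)\ge1/(4p_q)$. Every task therefore retires, and there are finitely many cells in all.

We next count periods. Arrange the dyadic intervals in a binary tree, from a root strictly containing all cells down to the length of the shortest cell. The schedule runs the matchings at the leaves from left to right. So the number of periods is at most $2\sum_I|A_I\triangle A_{I^*}|$.

In step 3,

$$|A_I\triangle A_{I^*}|\le|E|+|X|\le2h_I+2\sum_{J\supseteq I,\ |J|\le|I|/\delta}h_J .$$

Each $J$ occurs in the last sum for fewer than $2/\delta$ intervals $I$. Integrating (5.3) and using (5.4), we get

$$\sum_Ih_I\le32\,nk\,\delta^{-2}\ln(2k/\delta). \tag{5.5}$$

The number of periods is consequently $O(nk\delta^{-3}\log(k/\delta))$.

Finally, consider job $j$ at time $t$. If one of its tasks has retired, the job is finished. Otherwise we use the fact that its margins are positive. The fractional schedule does at most $\delta^2/k$ work on a task before its first cell. Summing (5.1) over the tasks of $j$ shows that we are behind by at most $102\delta$. We have proved the following theorem.

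**Theorem 8.** *Suppose each job has at most $k$ tasks. Any fractional schedule can be followed on line by a schedule with $O(nk\delta^{-3}\log(k/\delta))$ periods, in which no job is ever more than $102\delta$ behind in work.*

If the finite processing times of each job differ by a factor of at most $\Delta$, we can take $k=2+\lfloor\log_2\Delta\rfloor$. For bounded $\Delta$, any on-line rule, even one which shares processors among jobs, can thus be replaced by an on-line rule at speed $1+\varepsilon$ which finishes no job later and makes $O(n\varepsilon^{-3}\log(2/\varepsilon))$ preemptions. This includes the case $p_{ij}\in\{p_j,\infty\}$.

## 6. Widely Varying Processing Times

It remains to remove the dependence on $k$, which we do off line. Very slow processors contribute little to a job. Work on very fast processors occupies so little of the job's window that it can be moved to a single processor. The rounding used for this purpose is in the spirit of [10].

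We need the following theorem of Karp et al. [8]. *Let $A$ be a real matrix in each column of which the positive entries sum to at most $\delta$ and the negative entries sum to at least $-\delta$. Then any real vector $y$ can be rounded, each component up or down, to an integral vector $\hat y$ such that every component of $A\hat y-Ay$ is less than $\delta$. For rational data this takes polynomial time.*

**Lemma 9.** *Let $\delta\le1/256$ be a power of two. Every feasible instance has a fractional schedule in which each job receives work at least $1-7\delta$ and uses $O(\delta^{-1}\log(1/\delta))$ of its tasks.*

*Proof.* Take a feasible schedule and put $T_j=d_j-r_j$. Discard the work of job $j$ on processors with $p_{ij}>T_j/\delta$. This is at most $\delta$.

Among the ranges $\delta^{l+1}T_j<p_{ij}\le\delta^lT_j$, for $l=3,\dots,2+1/\delta$, one carries at most $\delta$ of the job's work. Discard this work also, and put $b_j=\delta^lT_j$. What remains is of two kinds:

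- *ordinary* work, with $b_j<p_{ij}\le T_j/\delta$;
- *fast* work, with $p_{ij}\le\delta b_j\le\delta^4T_j$.

The ordinary work involves $O(\delta^{-1}\log(1/\delta))$ tasks. Let $f_j$ be the amount of fast work. If $f_j>0$, let $y_{ij}$ be the fraction of it done on processor $i$. Let $\gamma_i(J)$ be the time processor $i$ spends on fast work during an interval $J$.

A *test interval* has the form $[aD,bD]$, where $D$ is a power of two and $a,b$ are integers with $1/\delta\le b-a\le3/\delta$. Every interval $J$ lies in a test interval $J^+$ of length at most $(1+2\delta)|J|$. For this, take $\delta|J|/2<D\le\delta|J|$ and round the ends outward.

For each $D$, at most $12/\delta^2$ test intervals contain the window of job $j$, and none does unless $D\ge\delta T_j/3$. The reciprocals of their lengths therefore sum, over all $D$, to at most $72/(\delta^2T_j)$.

Form a matrix with a column for each positive $y_{ij}$, and with rows of two kinds.

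- For each processor $i$ and each distinct test interval $J^+$, where $J$ runs from a release date to a later deadline, there is a row. It has the entry $f_jp_{ij}/|J^+|$ in column $(i,j)$ whenever the window of $j$ lies in $J^+$.
- For each job there is a row with the entry $-\delta$ in each of that job's columns.

The positive entries of a column sum to at most $72\delta^2\le\delta$, so the rounding theorem applies. The rows of the second kind ensure that each job with $f_j>0$ has some $\hat y_{ij}=1$. Assign all its fast work to one such processor.

By the rows of the first kind, the jobs assigned to $i$ whose windows lie in $J$ need time at most

$$\gamma_i(J^+)+\delta|J^+|\le\gamma_i(J)+4\delta|J| .$$

Give processor $i$, for its fast work, capacity $1+4\delta$ at the times it previously did fast work, and capacity $4\delta$ at all other times. On a single processor, the earliest-deadline rule succeeds whenever no interval contains windows whose jobs need more than its capacity [6]. A varying capacity is merely a change of time scale. Hence all fast work can be done within the windows.

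Let $\xi_j(t)\le1+4\delta$ be the capacity used for the fast work of job $j$. Multiply its ordinary processing at time $t$ by $\max\{0,1-\xi_j(t)\}$. Since $\int\xi_j\le\delta b_j$, and ordinary work proceeds at rate less than $1/b_j$, this loses at most $\delta$.

All row and column sums are now at most $1+4\delta$. Dividing by this number leaves each job with work at least $(1-3\delta)/(1+4\delta)\ge1-7\delta$. Q.E.D.

Choose $\delta$ with $\varepsilon/512<\delta\le\varepsilon/256$. Forbid the pairs not used in Lemma 9, and apply Theorem 8. By its deadline, each job has received work at least $1-109\delta\ge1-\varepsilon/2$.

The construction is efficient for rational data. An initial schedule is found by linear programming as in [9], with one set of variables for each interval between consecutive release dates and deadlines. By (5.5), only polynomially many matchings are computed. Every margin is at least $2(\delta/2k)^{nk}$, so all numbers have polynomial length. This establishes our main result.

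**Theorem 10.** *If an instance is feasible at speed 1 and $0<\varepsilon\le1$, then it has a feasible schedule at speed $1+\varepsilon$ with $O(n\varepsilon^{-4}\log^2(2/\varepsilon))$ preemptions, whatever the number of processors and the processing times. For rational data, such a schedule can be found in time polynomial in the input length and $1/\varepsilon$.*

The assumption that processors are always available cannot be dropped. Let $n=2^\kappa$, and let processor $b=1,\dots,4n$ be available only from time $b$. For $d=3n+1,\dots,4n$, take a job with window $[0,d]$. Its processing time is $\kappa2^h$ on processor $b=d-3\cdot2^h$, for $0\le h<\kappa$, and all other pairs are forbidden.

Running each such pair during $[b+2^h,b+2^{h+1}]=[d-2^{h+1},d-2^h]$ gives a feasible schedule. At speed $s$, no processor can do more than $3s/\kappa$ of any job. Thus $\Omega(n\log m)$ preemptions are needed at every fixed speed.

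## 7. General Objective Functions

Let $S_j$ and $C_j$ denote the starting and completion times of job $j$. As in [9], consider an objective

$$f(S_1,\dots,S_n,C_1,\dots,C_n)$$

which is nonincreasing in the $S_j$ and nondecreasing in the $C_j$. Maximum lateness, weighted flow time, weighted tardiness and the weighted number of late jobs are examples. We also allow release dates, deadlines, and precedence constraints requiring one job to finish before another starts.

Take any schedule satisfying these constraints, and use the intervals $[S_j,C_j]$ as windows. Every schedule feasible for these windows satisfies the same constraints and has no greater value of $f$. Lemma 1 and Theorems 6 and 10 therefore give the following.

**Theorem 11.** *For any such problem, any schedule at speed 1, and $0<\varepsilon\le1$, there are schedules which satisfy the same constraints, have no greater value of $f$, and use respectively*

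*(a) speed 1 and at most $3mn$ preemptions;*

*(b) speed $1+\varepsilon$ and $O(n\varepsilon^{-1}\log(2+\varepsilon m))$ preemptions;*

*(c) speed $1+\varepsilon$ and $O(n\varepsilon^{-4}\log^2(2/\varepsilon))$ preemptions.*

*In (a) and (b), a nonnegative processing cost $\sum c_{ij}t_{ij}$ is also not increased.*

Two questions remain open. We do not know whether $O(n/\varepsilon)$ preemptions always suffice, which would match Theorem 2 exactly. Nor do we know whether a bound depending only on $n$ and $\varepsilon$, and linear in $n$, can be attained on line for arbitrary processing times.
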